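\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Aut}{\mathtt{Aut}}
\newcommand{\Test}{\mathsf{T}}
\newcommand{\nint}{\operatorname{int}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{~\hfill$\lrcorner$}

\title{\LARGE\bf Algebraic liftings of the quadratic test for path-dominance\\ stop helping at degree two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
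Algebraic liftings make quadratic stability tests for switching linear systems asymptotically exact, and have been proposed as a way to improve the quadratic test for path-complete $p$-dominance.
We show that, for dominance, the hierarchy of liftings runs backwards.
On any automaton, whatever is certified by a multiplicative polynomial lifting that is exact for all LTI systems is already certified by the matrices themselves, by their $p$-th compounds, or by the degree-two lifting of these compounds.
The lifting of degree $d$ needs $\Theta(d^{p(n-p)})$ cones in the worst case, even for systems on $\R^n$ that need one cone before lifting.
We also present positive systems that have a common piecewise linear certificate with constant rates, but no such polynomial certificate of any degree.
\end{abstract}

\section{INTRODUCTION}

Quadratic forms are the standard tool for analyzing switching linear systems, because they can be found by solving linear matrix inequalities (LMIs).
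In stability analysis, their conservatism is removed by an \emph{algebraic lifting}: the state is replaced by the vector of its monomials of degree $d$, and the LMIs are written for the lifted system.
Every stable system passes this test for large $d$, with no change to the automaton that describes the switching \cite{PJ}, \cite[Theorem~3.4]{PEDJ}.
The degree cannot be bounded in terms of the dimension \cite{AJ}, but some degree always works.
This paper shows that dominance behaves in the opposite way.

A system is $p$-dominant when its asymptotic behavior is governed by $p$ modes \cite{FS}.
Building on path-complete positivity \cite{FJS}, Berger, Forni and Jungers \cite{BFJ} certify this property by attaching a quadratic cone to each state of an automaton and requiring contraction along each transition.
They single out the use of quadratic cones as a restriction of their method, and propose to investigate algebraic liftings as a remedy.
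Berger and Jungers later proved that quadratic cones suffice if the automaton may be enlarged \cite{BJ19}, \cite{BJ21}.
To our knowledge, it has remained open whether liftings can replace this enlargement.

We determine exactly what liftings add to the test.
We allow every multiplicative polynomial map on matrices for which the lifted test is correct on all linear time-invariant (LTI) systems, singular ones included.
On every automaton, these liftings together certify no more than three tests do: the original one, the test on the $p$-th compound matrices, and the test on the degree-two lifting of the compounds.
For $p=1$ and systems that contract a convex cone, no lifting adds anything.
The reason is that one can take roots of a certificate: a solution in degree $d$ yields a solution in every lower degree, subject only to a parity condition.

High degrees are in fact harmful.
We exhibit a system on $\R^n$ that is certified by one cone, but whose lifting of degree $d$ needs a number of cones of order $d^{p(n-p)}$.
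No path-dominant system does worse.
Finally, one may hope to do better with sum-of-squares programming, which searches for general polynomial cones.
With one cone and constant rates, this approach is also incomplete, already in $\R^3$ and with an arbitrarily large gap between dominant and transient rates.

Section~\ref{sec-lift} defines the liftings and reduces them to a single sequence.
Section~\ref{sec-rev} proves that this sequence of tests is reversed.
The number of cones is studied in Section~\ref{sec-num}, and polynomial cones in Section~\ref{sec-poly}.

\section{LIFTED PATH-DOMINANT SYSTEMS}
\label{sec-lift}

\subsection{Path-dominance}

Fix $1\le p<n$, and consider the system
\begin{equation}\label{eq-sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad A_\sigma\in\R^{n\times n},
\end{equation}
where $\sigma(\cdot)$ belongs to a nonempty language $\calL\subseteq\Sigma^{\mathbb Z}$ over a finite alphabet $\Sigma$.
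An automaton $\Aut=(Q,\Sigma,\delta)$ has a finite set of states $Q\ne\emptyset$ and transitions $\delta\subseteq Q\times\Sigma\times Q$.
It is \emph{path-complete} for $\calL$ if each word of $\calL$ labels a bi-infinite path.
States that lie on no bi-infinite path are always deleted.
Thus, every state can be reached from a cycle and leads to a cycle.

\begin{definition}
Matrices $M_\sigma\in\R^{m\times m}$ are \emph{$k$-dominant on $\Aut$} if there are symmetric matrices $P_q$ with $k$ negative and $m-k$ positive eigenvalues, rates $\gamma_\tau>0$, and $\varepsilon>0$ such that
\begin{equation}\label{eq-lmi}
M_\sigma^\top P_{q'}M_\sigma-\gamma_\tau^2P_q\preceq-\varepsilon I
\end{equation}
for all $\tau=(q,\sigma,q')\in\delta$.\fin
\end{definition}

By \cite[Proposition~2]{BFJ}, it is equivalent to ask that $M_\sigma$ map $\calK_q\setminus\{0\}$ into $\nint\calK_{q'}$, where $\calK_q=\{z:z^\top P_qz\le0\}$ is a \emph{quadratic $k$-cone}.
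A quadratic $1$-cone is the union of two opposite pointed convex cones, which we call its \emph{halves}.
System \eqref{eq-sys} is \emph{path-complete $p$-dominant} if the $A_\sigma$ are $p$-dominant on some path-complete automaton.
A single matrix is $k$-dominant if its eigenvalues, ordered by decreasing modulus, satisfy $|\lambda_k|>|\lambda_{k+1}|$.

We use two facts about symmetric solutions of \eqref{eq-lmi} of arbitrary inertia; see Theorem~5 and the proof of Proposition~4 in \cite{BFJ}.
\begin{itemize}
\item[(F1)] Let $M$ and $\gamma$ be the products of the matrices and of the rates along a cycle at $q$.
Then $M$ has no eigenvalue of modulus $\gamma$, $P_q$ is nonsingular, and $P_q$ has as many negative eigenvalues as $M$ has eigenvalues of modulus larger than $\gamma$.
\item[(F2)] If $(q,\sigma,q')\in\delta$, then $P_{q'}$ has at least as many negative eigenvalues as $P_q$ has nonpositive ones.
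\end{itemize}

\subsection{Algebraic liftings}

A lifting must respect products, and it should at least give the right answer in the absence of switching.

\begin{definition}\label{def-lift}
A \emph{$p$-lifting} is a polynomial map $\Phi:\R^{n\times n}\to\R^{m\times m}$, with an index $1\le k<m$, such that $\Phi(I)=I$ and, for all $A,A'\in\R^{n\times n}$,
\begin{itemize}
\item $\Phi(AA')=\Phi(A)\Phi(A')$;
\item $\Phi(A)$ is $k$-dominant if and only if $A$ is $p$-dominant.
\end{itemize}
It \emph{certifies \eqref{eq-sys} on $\Aut$} if the matrices $\Phi(A_\sigma)$ are $k$-dominant on $\Aut$.\fin
\end{definition}

The identity, with $k=p$, is a $p$-lifting.
So is the $p$-th compound $\hat A=\Lambda^pA$, acting on $V=\Lambda^p\R^n$, with $k=1$; this is the usual reduction to one dominant mode (see, e.g., \cite{BG}).
To define higher degrees, let $G\subseteq V$ be the closed set of all vectors $x_1\wedge\dots\wedge x_p$.
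Write $u^d$ for $u^{\otimes d}$, so that $\ip{u^d}{v^d}=\ip uv^d$, and put
\[
W_d=\operatorname{span}\{u^d:u\in G\},\qquad \Phi_d(A)=\hat A^{\otimes d}|_{W_d}.
\]
Then $\Phi_d(A)u^d=(\hat Au)^d$ and $\Phi_d(A)^\top=\Phi_d(A^\top)$.
For $p=1$, $\Phi_d$ is the monomial lifting of \cite{PJ}, \cite{PEDJ}.

We say that test $\Test_0$ holds on $\Aut$ if the $A_\sigma$ are $p$-dominant on $\Aut$.
For $d\ge1$, test $\Test_d$ holds on $\Aut$ if the $\Phi_d(A_\sigma)$ are $1$-dominant on $\Aut$.
For $p=1$, the tests $\Test_0$ and $\Test_1$ coincide.

We recall Schur's description of multiplicative polynomial maps with $\Phi(I)=I$ \cite{Green}, \cite[Chapter~8]{Fulton}.
Each is similar to a direct sum of Schur modules $S_\mu$, indexed by partitions $\mu$ with at most $n$ parts.
The eigenvalues of $S_\mu(A)$ are the monomials $\lambda^a=\lambda_1^{a_1}\cdots\lambda_n^{a_n}$ in those of $A$.
There is one for each semistandard tableau of shape $\mu$ with entries at most $n$, and its \emph{content} $a$ counts the entries equal to $1,\dots,n$.
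The list of contents is invariant under permutations of the coordinates.
The shape $(1)$ gives the identity, and the shape $(d,\dots,d)$ with $p$ parts gives $\Phi_d$.

In particular, the two largest eigenvalue moduli of $\Phi_d(A)$ are $|\lambda_1\cdots\lambda_p|^d$ and the same product with one factor $\lambda_p$ replaced by $\lambda_{p+1}$.
Hence, $\Phi_d$ is a $p$-lifting with $k=1$.
No other lifting needs to be considered:

\begin{proposition}\label{pro-class}
If a $p$-lifting certifies \eqref{eq-sys} on $\Aut$, then $\Test_d$ holds on $\Aut$ for some $d\ge0$.\fin
\end{proposition}

\begin{proof}
Consider the tableaux of all summands of $\Phi$, and the convex set
\[
\Delta=\{x\in\R^n_{\ge0}:\min\nolimits_{i\le p}x_i>\max\nolimits_{i>p}x_i\}.
\]
For $x\in\Delta$, the matrix $\diag(x)$ is $p$-dominant, so $k$ of the numbers $x^a$ are strictly larger than all the others.
Since $\Delta$ is connected, the corresponding set $\Theta$ of $k$ tableaux does not depend on $x$.
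Taking $x=(1,\dots,1,0,\dots,0)$ shows that $\Theta$ consists of the tableaux with entries at most $p$.
Scaling $x$ shows that a tableau in $\Theta$ has the same size as a tableau outside $\Theta$, so it is not empty.
Hence, some summand $S_\mu$ has $r$ parts with $1\le r\le p$.

If $p=1$, this summand is some $\Phi_d$.
Let $p\ge2$.
Then $a=(\mu_p,\dots,\mu_1,0,\dots,0)$ is the content of a tableau in $\Theta$.
Filling each row $i$ with $i$, and changing the last entry of row $r$ to $p+1$, gives a tableau outside $\Theta$ with content $b=\mu-e_r+e_{p+1}$.
Letting $x_1\to\infty$ in $x^a>x^b$, with the other coordinates fixed and positive, gives $a_1\ge b_1$.
For $r\ge2$, this reads $\mu_p\ge\mu_1$, so $S_\mu$ is some $\Phi_d$.
For $r=1$, it reads $0\ge\mu_1-1$, so $S_\mu$ is the identity.
The number $k'$ of tableaux of this summand in $\Theta$ is $1$ for $\Phi_d$ and $p$ for the identity.

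Restrict the forms $P_q$ to the summand.
They still satisfy \eqref{eq-lmi}, and only their inertia must be checked.
Let $A$ and $\gamma$ be the products along a cycle at $q$.
By (F1), $\Phi(A)$ has exactly $k$ eigenvalues of modulus larger than $\gamma$.
So $A$ is $p$-dominant, its ordered eigenvalue moduli form a point of $\Delta$, and these $k$ eigenvalues are those indexed by $\Theta$.
By (F1) again, the restriction of $P_q$ is nonsingular with $k'$ negative eigenvalues.
Every other state lies on a path between two cycles, so (F2) gives the same conclusion there.
\end{proof}

\section{THE REVERSED HIERARCHY OF LIFTINGS}
\label{sec-rev}

In this section, we compare the tests $\Test_d$ on a fixed automaton.
Call \eqref{eq-sys} \emph{positive} if there is a closed, solid, pointed convex cone $\calC\subseteq V$ with $\hat A_\sigma(\calC\setminus\{0\})\subseteq\nint\calC$ for all $\sigma$.
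The matrices $\hat A_\sigma^\top$ then have the same property for the dual cone $\calC^*$.
For $p=1$, this is the usual strict positivity.

\begin{theorem}[Reversed hierarchy]\label{thm-rev}
Let $1\le\ell\le d$.
Assume that $\ell$ is even, or $d$ is odd, or \eqref{eq-sys} is positive.
If $\Test_d$ holds on $\Aut$ with rates $\gamma_\tau$, then $\Test_\ell$ holds on $\Aut$ with rates $\gamma_\tau^{\ell/d}$.\fin
\end{theorem}

Combining Proposition~\ref{pro-class} with the cases $\ell=2$ and $\ell=1$ gives the announced description.

\begin{corollary}\label{cor-three}
Some $p$-lifting certifies \eqref{eq-sys} on $\Aut$ if and only if one of $\Test_0$, $\Test_1$, $\Test_2$ holds on $\Aut$.
If $p=1$ and \eqref{eq-sys} is positive, this happens if and only if $\Test_0$ holds on $\Aut$.\fin
\end{corollary}

Fix a solution of $\Test_d$.
Write $B_q(z,z')=-z^\top P_qz'$ and $B_q(z)=B_q(z,z)$.
We first locate the cones with respect to the vectors $u^d$.

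\begin{lemma}\label{lem-anchor}
For each $q\in Q$, there are $u_q,s_q\in G$ such that $B_q(u_q^d)>0$ and $B_q(z)\le\ip{s_q^d}{z}^2$ for all $z\in W_d$.
If \eqref{eq-sys} is positive, we can take $u_q\in\nint\calC$ and $s_q\in\nint\calC^*$.\fin
\end{lemma}

\begin{proof}
Suppose first that $q$ lies on a cycle, with products $A$ and $\gamma$, and let $M=\Phi_d(A)$.
Then $B_q(Mz)>\gamma^2B_q(z)$ for $z\ne0$.
By (F1), $M$ has a simple real eigenvalue $\lambda$ with $|\lambda|>\gamma$, and its other eigenvalues have modulus less than $\gamma$.
So $\lambda^{-j}M^j$ tends to a projection $\Pi$ of rank one.
For $z\ne0$ in the range of $\Pi$, we get $(\lambda^2-\gamma^2)B_q(z)>0$.
For $z\ne0$ in its kernel, $B_q(z)<B_q(\gamma^{-1}Mz)\le B_q(\gamma^{-j}M^jz)\to0$.

Choose $v\in G$ with $\Pi v^d\ne0$.
The vectors $\lambda^{-j}M^jv^d$ lie in the closed set $\{\pm u^d:u\in G\}$, so the range of $\Pi$ is spanned by some $u_q^d$.
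The same argument for $M^\top$ shows that $\ker\Pi=(s_q^d)^\perp$ for some $s_q\in G$.
As $B_q$ is negative definite on this hyperplane, the required inequality holds after scaling up $s_q$.

Moreover, $\hat Au_q=\pm|\lambda|^{1/d}u_q$.
The number $|\lambda|^{1/d}$ is the spectral radius of $\hat A$, because $G$ spans $V$ and $|\hat A^jv|^d=O(|\lambda|^j)$ for $v\in G$.
In the positive case, the Perron--Frobenius theorem \cite{Van} therefore gives $u_q\in\nint\calC$ up to sign.
Likewise, $s_q\in\nint\calC^*$ up to sign.

For any other $q$, take $u_q=\hat Au_{q_0}$, where $A$ is the product along a path to $q$ from a state $q_0$ on a cycle.
Take for $s_q$ a large multiple of $\hat A^\top s_{q_1}$, where $A$ is now the product along a path from $q$ to a state $q_1$ on a cycle.
The claims follow from \eqref{eq-lmi}.
\end{proof}

The proof of Theorem~\ref{thm-rev} starts from a result of Monod and Py: kernels of hyperbolic type are preserved by powers $t\in(0,1]$ \cite[Theorem~3.10]{MP}; see also \cite{Monod} for the approach by power series.
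We need two further steps: taking powers also preserves the inequalities \eqref{eq-lmi}, and the resulting kernels can be brought back to the finite-dimensional space $W_\ell$.

For symmetric kernels on a set, $H\succeq H'$ means that $H-H'$ is positive semidefinite on every finite subset.
Products and powers of kernels are pointwise.
By the Schur product theorem, multiplication by a kernel $H\succeq0$ preserves this order.

\begin{proof}[Theorem~\ref{thm-rev}]
Let $t=\ell/d$ and $\Omega_q=\{u\in G:B_q(u^d)>0\}$.
In the positive case, intersect $\Omega_q$ with $\nint\calC$.
Then $\hat A_\sigma\Omega_q\subseteq\Omega_{q'}$ for $(q,\sigma,q')\in\delta$.
The set $\Omega_q$ is open in $G$, and nonempty by Lemma~\ref{lem-anchor}.
Hence, the vectors $u^\ell$, $u\in\Omega_q$, span $W_\ell$: a polynomial $\ip{w}{(x_1\wedge\dots\wedge x_p)^\ell}$ that vanishes on a nonempty open set vanishes identically.

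\emph{Step 1: taking roots.}
For $u,v\in\Omega_q$, define
\[
K_q(u,v)=(\operatorname{sign}\beta)^\ell\,|\beta|^t,\qquad\beta=B_q(u^d,v^d).
\]
Let $B$ be any quadratic form on $W_d$ with $B(u^d)>0$ on $\Omega_q$, and let $K$ be obtained from $B$ by this formula.
Suppose that $B(z)\le\ip{s^d}z^2$ for all $z$, where $s\in G$, and $s\in\nint\calC^*$ in the positive case.
Put
\[
\pi(u,v)=\ip su\ip sv,\qquad H(u,v)=1-\frac{B(u^d,v^d)}{\pi(u,v)^d}.
\]
Then $\pi$ has no zero, $H\succeq0$ and $H(u,u)<1$.
So $|H|<1$ everywhere, and $B(u^d,v^d)$ has the sign of $\pi^d$.
By assumption, $\ell(d-1)$ is even or $\pi>0$, so $\pi^{d\ell}$ and $\pi^\ell$ have the same sign.
Therefore,
\begin{equation}\label{eq-series}
K=\pi^\ell(1-H)^t=\pi^\ell\Big(1-\sum\nolimits_{j\ge1}b_jH^j\Big),
\end{equation}
where $b_1=t$ and all $b_j\ge0$, because $0<t\le1$.
With $B=B_q$ and $s=s_q$, this gives
\begin{equation}\label{eq-upper}
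K_q(u,v)\preceq\ip{s_q}u^\ell\ip{s_q}v^\ell.
\end{equation}

\emph{Step 2: the inequalities survive.}
Fix $\tau=(q,\sigma,q')$, and put $s=\hat A_\sigma^\top s_{q'}$.
The forms $B^{(0)}(z)=\gamma_\tau^2B_q(z)$ and $B^{(1)}(z)=B_{q'}(\Phi_d(A_\sigma)z)$ satisfy
\[
B^{(0)}(z)+\varepsilon|z|^2\le B^{(1)}(z)\le\ip{s^d}z^2.
\]
Apply Step~1 to both, with this $s$.
The resulting kernels satisfy $H_1\succeq0$ and $H_0-H_1\succeq\varepsilon E^d$, where $E(u,v)=\ip uv/\pi(u,v)$.
In particular, $H_0^j\succeq H_1^j$ for all $j$.
By the Cauchy--Schwarz inequality, $E$ dominates the constant kernel $|s|^{-2}$, so $E^d\succeq|s|^{-2(d-\ell)}E^\ell$.
Subtracting the two series \eqref{eq-series} and keeping only the term $j=1$, we obtain
\begin{equation}\label{eq-kernel}
K_{q'}(\hat A_\sigma u,\hat A_\sigma v)-\gamma_\tau^{2t}K_q(u,v)\succeq\varepsilon'\ip uv^\ell,
\end{equation}
where $\varepsilon'>0$ is the minimum of $t\varepsilon|s|^{-2(d-\ell)}$ over the transitions.

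\emph{Step 3: returning to finite dimension.}
Say that a finitely supported function $c:\Omega_q\to\R$ \emph{represents} the vector $\sum_uc(u)u^\ell$.
For $z\in W_\ell$, define
\[
F_q(z)=\sup_{c\text{ represents }z}\ \sum_{u,v}c(u)c(v)K_q(u,v).
\]
By \eqref{eq-upper}, $F_q(z)\le\ip{s_q^\ell}z^2$.
Expanding $z$ in a fixed basis of vectors $u^\ell$, $u\in\Omega_q$, bounds $F_q$ from below by a quadratic form.
So $F_q$ is finite and locally bounded.
The map $(c,c')\mapsto(c+c',c-c')$ is a bijection from the pairs representing $(z,z')$ to those representing $(z+z',z-z')$.
Taking suprema in the parallelogram identity thus gives
\[
F_q(z+z')+F_q(z-z')=2F_q(z)+2F_q(z').
\]
A locally bounded solution of this equation is a quadratic form.

Applying $\hat A_\sigma$ to the points in a representation of $z$ gives a representation of $\Phi_\ell(A_\sigma)z$.
So \eqref{eq-kernel} implies
\[
F_{q'}(\Phi_\ell(A_\sigma)z)\ge\gamma_\tau^{2t}F_q(z)+\varepsilon'|z|^2.
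\]
For small $\eta>0$, the forms $F_q(z)-\eta|z|^2$ satisfy these inequalities with $\varepsilon'/2$.
They are negative definite on the hyperplane $(s_q^\ell)^\perp$.
They are positive at $u_q^\ell$, since $F_q(u_q^\ell)\ge K_q(u_q,u_q)>0$.
Their opposites therefore have the required inertia, and solve $\Test_\ell$.
\end{proof}

The second degree cannot be omitted from Corollary~\ref{cor-three}, because squaring can remove a conflict of signs.

\begin{example}
Let $n=2$, $p=1$, and $A_i=e_is_i^\top$ with $s_1=(1,1)^\top$ and $s_2=(1,-1)^\top$.
Take the automaton with one state and a loop for each mode.
A contracted quadratic cone must contain $e_1$ and $e_2$, and neither $\ip{s_i}{\cdot}$ can vanish on it away from the origin.
Then $s_1$ puts $e_1$ and $e_2$ in the same half, while $s_2$ puts them in opposite halves.
So $\Test_1$ fails, and by Theorem~\ref{thm-rev} every odd degree fails.

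Identify $W_2$ with the symmetric matrices $Z$, and use the coordinates $a=Z_{11}+Z_{22}$, $b=Z_{11}-Z_{22}$, $c=2Z_{12}$.
The lifted modes send $(a,b,c)$ to $(a\pm c)(1,\pm1,0)$.
Both contract the cone $b^2/4+4c^2\le a^2$, so $\Test_2$ holds.\fin
\end{example}

\section{THE NUMBER OF CONES}
\label{sec-num}

We now measure how much is lost by lifting.
Let $N_d$ be the least number of states of a path-complete automaton on which $\Test_d$ holds, and let $\nu=p(n-p)$.

\begin{theorem}[Cost of lifting]\label{thm-num}
(i) Every path-complete $p$-dominant system satisfies $N_d\le Cd^{\nu}$ for all $d\ge1$, where $C$ depends on the system.

(ii) For all $1\le p<n$, there is a system with invertible modes and $\calL=\Sigma^{\mathbb Z}$ such that $N_0=N_1=1$ and $N_d\ge cd^{\nu}$ for all $d\ge1$, with $c>0$.\fin
\end{theorem}

\subsection{The lower bound}

The obstruction is the central symmetry of ellipsoids.
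We express it by a normalization similar to the conformal barycenter of Douady and Earle \cite{DE}.

\begin{lemma}\label{lem-bary}
Let $\calK$ be a quadratic $1$-cone, and $\omega$ a probability measure with compact support in $\nint\calK$.
There is a continuous function $w>0$ on $\nint\calK$ such that
\[
w(z)|\psi(z)|<2\int w|\psi|\,\mathrm d\omega
\]
for every $z\in\nint\calK$ and every linear form $\psi$ with no zero in $\nint\calK$.\fin
\end{lemma}

\begin{proof}
Write $\calK=\{z:B(z)\ge0\}$.
On one sheet of the hyperboloid $B(o)=1$, the ratio $|B(o,z)|/|o|$ is bounded away from zero, uniformly for $z$ in the support of $\omega$.
So $\int\log|B(o,z)|\,\mathrm d\omega(z)$ has a minimizer $o$ on this sheet.
Put $\bar z=z/B(o,z)$ and $w(z)=1/|B(o,z)|$.
The first-order condition says that $\int\bar z\,\mathrm d\omega$ is a multiple of $o$.
Since $B(o,\bar z)=1$, it equals $o$.

We have $B(2o-\bar z)=B(\bar z)>0$ and $B(o,2o-\bar z)=1$.
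Hence, $\bar z$ and $2o-\bar z$ are interior to the half that contains $o$.
Scale $\psi$ so that $\psi(o)=1$.
Then $0<\psi(\bar z)<2$ and $\int\psi(\bar z)\,\mathrm d\omega=1$.
\end{proof}

The lemma already shows that every increase of the degree loses some positive system.

\begin{example}
Let $n=3$, $p=1$, $\alpha>1$, and $A_i=e_is_i^\top$, $i=1,2,3$, where $s_i$ has entry $\alpha$ in position $i$ and $1$ elsewhere.
The system is positive: take the cone $\min_ix_i\ge-\eta\sum_ix_i$ with $\eta>0$ small.
We claim that $\Test_d$ holds with one cone if and only if $\alpha^d<4$.

A contracted cone contains the $e_j^d$ in its interior, where $\psi_i=\ip{s_i^d}{\cdot}$ has no zero.
Apply Lemma~\ref{lem-bary} to the uniform measure on these three points, and choose $i$ that maximizes $w(e_i^d)$.
We get $\alpha^d<\frac23(\alpha^d+2)$, that is, $\alpha^d<4$.

Conversely, the matrix $[\psi_i(e_j^d)]$ is invertible.
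So each vector of $W_d$ is uniquely $\sum_jy_je_j^d+z$ with all $\psi_i(z)=0$.
With $Y=\sum_jy_j$ and $r>1$, consider the cone $\sum_j(y_j-Y/3)^2+|z|^2\le\frac23r^2Y^2$.
It contains the $e_j^d$ in its interior.
On its section $Y=1$, we have $\psi_i\ge1+(\alpha^d-1)(1-2r)/3$.
This is positive if $\alpha^d<4$ and $r$ is close to $1$, and then the cone is contracted.

For $\alpha\ge4$, Corollary~\ref{cor-three} shows that no $1$-lifting certifies this system with one cone.\fin
\end{example}

For general automata, we use H\"ormander's estimate \cite{Hor}.
Let $\chi$ be smooth with compact support in $\R^\nu\times\R^\nu$.
Let $\varphi(X,Y)$ be real and smooth near this support, with $\partial^2\varphi/\partial X\partial Y$ nonsingular on it.
Then the operator on $L^2(\R^\nu)$ with kernel $\chi\exp(\mathrm i\xi\varphi)$ has norm at most $C_0|\xi|^{-\nu/2}$ for all real $\xi\ne0$.

\begin{proof}[Theorem~\ref{thm-num}(ii)]
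The modes are the matrices
\[
L_E=\begin{bmatrix}I_p&0\\E&\frac12I_{n-p}\end{bmatrix},\qquad E\in\{-\eta,\eta\}^{(n-p)\times p},
\]
and their transposes.
For $\eta=0$, the tests $\Test_0$ and $\Test_1$ hold with one cone, so they do for small $\eta>0$.
Let $\Gamma=[-2\eta,2\eta]^{(n-p)\times p}$.
For $X\in\Gamma$, let $u(X)$ be the exterior product of the columns of $[I_p\ X^\top]^\top$.
Then
\[
\ip{u(Y)}{u(X)}=\det(I+Y^\top X)=:\exp\varphi(X,Y).
\]
The mixed Hessian of $\varphi$ at the origin is the identity.
We fix $\eta$ so small that H\"ormander's estimate applies with $\chi=1$ on $\Gamma\times\Gamma$.

Suppose that $\Test_d$ holds on a path-complete automaton, with cones $\calK_q$.
Let $U_q$ be the set of $X\in\Gamma$ such that $u(X)^d\in\nint\calK_q$.
Let $S_q$ be the set of $Y\in\Gamma$ such that $\ip{u(Y)^d}{\cdot}$ has no zero in $\nint\calK_q$.
The set $U_q$ is open in $\Gamma$, and $S_q$ is closed.

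\emph{Step 1: the sets $U_q\times S_q$ cover $\Gamma\times\Gamma$.}
Given $X,Y\in\Gamma$, write $X=\sum_{j\ge0}2^{-j}E_j$ and $Y=\sum_{j\ge0}2^{-j}E'_j$, where $E_j$ and $E'_j$ have entries $\pm\eta$.
Block multiplication gives
\begin{equation}\label{eq-limit}
\Phi_d(L_{E_0}\cdots L_{E_j})\to u(X)^d\,(u(0)^d)^\top .
\end{equation}
Consider the signal with mode $L_{E_j}$ at time $-1-j$ and mode $L_{E'_j}^\top$ at time $j$, for $j\ge0$.
Let $(q_t)$ be a path that it labels.

Some state occurs at infinitely many negative times.
Choose $z$ in its cone with $\ip{u(0)^d}z\ne0$, and propagate $z$ from those times to time $-1$.
In the limit, \eqref{eq-limit} for the shifted sequence gives $u(X')^d\in\calK_{q_{-1}}$, where $X'=2(X-E_0)$.
One more transition gives $X\in U_{q_0}$.

Some state $q$ occurs at infinitely many positive times.
Along a subsequence of these times, the lifted products from time $0$ map a fixed half of $\calK_{q_0}$ into a fixed half of $\calK_q$.
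So does their limit, which is $u(0)^d(u(Y)^d)^\top$ by \eqref{eq-limit}.
A half contains no line, so $\ip{u(Y)^d}{\cdot}$ does not change sign on a half of $\calK_{q_0}$.
Hence, $Y\in S_{q_0}$.

\emph{Step 2: each $U_q\times S_q$ is small.}
Let $U\subseteq U_q$ be compact, and suppose that $v=\vol(U\times S_q)>0$.
Apply Lemma~\ref{lem-bary} to the image of the uniform measure on $U$ under $X\mapsto u(X)^d$.
It gives continuous positive functions $a$ and $b$ such that
\[
h(X,Y)=a(X)\,b(Y)\exp(d\,\varphi(X,Y))
\]
takes values in $(0,1)$ on $U\times S_q$ and has mean $1/2$.
Let $\Psi(\zeta)$ be the mean of $h^\zeta$ over $U\times S_q$.
This entire function is bounded by $1$ for $\operatorname{Re}\zeta\ge0$, and $\Psi(1)=1/2$.
For real $\xi$, the functions $a^{\mathrm i\xi}$ and $b^{\mathrm i\xi}$ have modulus one.
So H\"ormander's estimate gives
\[
|\Psi(\mathrm i\xi)|\le C_0\,(d|\xi|)^{-\nu/2}v^{-1/2}.
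\]
Poisson's inequality for bounded holomorphic functions on a half-plane reads
\[
\log|\Psi(1)|\le\frac1\pi\int_\R\frac{\log|\Psi(\mathrm i\xi)|}{1+\xi^2}\,\mathrm d\xi .
\]
Since $\log|\xi|/(1+\xi^2)$ has integral zero, we get $1/2\le C_0d^{-\nu/2}v^{-1/2}$.
As $U$ was arbitrary, $\vol(U_q\times S_q)\le4C_0^2d^{-\nu}$.
By Step~1, $|Q|\ge\vol(\Gamma)^2d^\nu/(4C_0^2)$.
\end{proof}

\subsection{The upper bound}

It suffices to let the automaton remember the dominant subspace with an accuracy of order $1/d$.

\begin{proof}[Theorem~\ref{thm-num}(i)]
Let $\{P_q\}$ solve $\Test_0$ on a path-complete automaton.
Let $Z_q$ be the set of subspaces $A_\sigma H$, where $(q_0,\sigma,q)\in\delta$ and $H\subseteq\calK_{q_0}$ is a $p$-dimensional subspace.
This is a nonempty compact subset of the Grassmannian of $p$-planes, a manifold of dimension $\nu$.
The form $P_q$ is negative definite on each $H\in Z_q$, and $A_\sigma Z_q\subseteq Z_{q'}$ for $(q,\sigma,q')\in\delta$.

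A basis of $\R^n$ is \emph{adapted} to $(q,H)$ if its first $p$ vectors span $H$ and it turns $P_q$ into $\diag(-I_p,I_{n-p})$.
The adapted bases with $H\in Z_q$ form a compact set.
For $\tau=(q,\sigma,q')$, $H\in Z_q$ and $H'\in Z_{q'}$, write $A_\sigma$ in adapted bases as
\[
\begin{bmatrix}a&b\\c&D\end{bmatrix},\qquad\|c\|=O(\operatorname{dist}(A_\sigma H,H')).
\]
If $c=0$, evaluating \eqref{eq-lmi} at the vectors $(x,0)$ and $(-a^{-1}by,y)$ gives $\|a^{-1}\|<1/\gamma_\tau$ and $\|D\|<\gamma_\tau$.
By compactness, there is $\kappa<1$ such that $\|a^{-1}\|\le1/\gamma_\tau$ and $\|D\|\le\kappa\gamma_\tau$ whenever $\|c\|$ is small enough.

Let $\eta>0$ be small.
All implied constants below are independent of $\eta$ and $d$.
Choose an $(\eta^2/d)$-net in each $Z_q$, with $O((d/\eta^2)^\nu)$ points.
The new states are the pairs $(q,H)$ with $H$ in the net.
For each such pair and each $(q,\sigma,q')\in\delta$, add a transition labeled $\sigma$ to $(q',H')$, where $H'$ is a net point nearest to $A_\sigma H$.
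Every finite path lifts to the new automaton.
By K\"onig's lemma, so does every bi-infinite path, and the new automaton is path-complete.

At each new state, fix an adapted basis, and multiply the last $n-p$ coordinates by $\sqrt d/\eta$.
Along each transition, $A_\sigma$ becomes a matrix $\diag(a,D)+O(\eta/\sqrt d)$ with the same diagonal blocks.
Let $M$ be its $p$-th compound divided by $\det a$.
With $o=e_1\wedge\dots\wedge e_p$ as first basis vector,
\[
M=\begin{bmatrix}1&b_1^\top\\c_1&D_1\end{bmatrix},\qquad |b_1|,|c_1|\le\beta,\quad\|D_1\|\le\kappa_1,
\]
where $\beta=O(\eta/\sqrt d)$ and $\kappa_1=\kappa+O(\eta)$.
Comparison with the $2\times2$ matrix of the bounds on the blocks gives $\|M\|\le1+\beta^2/(1-\kappa_1)=1+O(\eta^2/d)$.
The second singular value of $M$ is at most $\kappa_1+\beta$.

Thus, $M^{\otimes d}$ has norm $1+O(\eta^2)$ and second singular value at most $\kappa+O(\eta)$.
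Its first entry is $1$, so the rest of its first row and column has norm $O(\eta)$.
It follows that
\[
M^{\otimes d}=\diag(1,D_2)+O(\eta),\qquad\|D_2\|\le\kappa+O(\eta).
\]
For a small $\eta$ independent of $d$, this matrix satisfies \eqref{eq-lmi} with the form $\diag(-1,I)$ at both ends and the rate $(1+\kappa)/2$.
Since $o^d\in W_d$, the restriction of this form to $W_d$ is nonsingular with one negative eigenvalue.
Undoing the changes of coordinates, and multiplying the rates by $|\det a|^d$, gives a solution of $\Test_d$ with $O(d^\nu)$ states.
\end{proof}

\section{POLYNOMIAL CONES}
\label{sec-poly}

Sum-of-squares programming suggests a more permissive test, in which the inequalities are imposed only on the vectors $x^d$.
Theorem~\ref{thm-rev} does not apply to it.
We consider it for $p=1$ and one cone, and we grant exact verification of polynomial inequalities.

\begin{definition}
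A \emph{polynomial certificate} for \eqref{eq-sys} is a homogeneous polynomial $F$, of some degree $D$, that is negative somewhere, is positive on some hyperplane minus the origin, and satisfies
\[
F(A_\sigma v)<\gamma_\sigma^DF(v)\qquad(v\ne0,\ \sigma\in\Sigma)
\]
for some constants $\gamma_\sigma>0$.\fin
\end{definition}

In stability analysis, a common piecewise linear Lyapunov function can always be replaced by a polynomial one \cite{PJ}.
For dominance, this fails even if the rate can be chosen anywhere in a very wide interval.

\begin{theorem}\label{thm-poly}
Let $0<\theta<1$, $\eta=\theta^2/64$, and
\[
f(x,y,z)=|z|+(1+\eta)|y|-|x|.
\]
There is a positive system on $\R^3$ that has no polynomial certificate, although $f(A_\sigma v)<\gamma f(v)$ for all $\sigma$, all $v\ne0$ and all $\gamma\in(\theta,1)$.\fin
\end{theorem}

The construction forces a polynomial to decay too quickly on both sides of a point.
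Obstructions of this kind are classical in approximation theory \cite{IT}.

\begin{proof}
Let $J=[-1+\eta,1-\eta]$, $R=\eta^{-2}$ and $r=\theta/R$.
Choose finitely many $t_j\in J$ such that the images of $J$ under the maps $\phi_j(t)=rt+(1-r)t_j$ cover $J$.
The modes are
\begin{align*}
A_\pm(x,y,z)&=(x\pm y,\ 0,\ \theta z),\\
A_j(x,y,z)&=(Rx,\ (R-\theta)t_jx+\theta y,\ \theta z).
\end{align*}
For $v=(x,y,z)\ne0$ and $\theta<\gamma<1$, the triangle inequality gives
\begin{align*}
\gamma f(v)-f(A_\pm v)&\ge(\gamma-\theta)|z|+\gamma\eta|y|\\
&\qquad+(1-\gamma)|x\pm y|>0,
\end{align*}
and
\[
f(A_jv)\le\theta\big(|z|+(1+\eta)|y|\big)-|x|<\gamma f(v).
\]
All modes keep $x$ positive on the nonzero points of the cone $\{f\le0,\ x\ge0\}$, so the system is positive for this cone.

Suppose that $F$ is a polynomial certificate.
Its degree $D$ is even and positive.
Choose $v$ with $F(v)<0$ and $x+y\ne0$.
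Since $A_+^iv\to(x+y)e_1$, we have $F(e_1)\le0$.
Since $A_+e_1=e_1$, this inequality is strict, and we normalize $F(e_1)=-1$.

Next, $\gamma_\pm\ge\theta$.
Indeed, $A_\pm$ acts on the plane $y=0$ as $\diag(1,\theta)$.
If $\gamma_\pm<\theta$, then on this plane $F(v)\le F(\gamma_\pm^iA_\pm^{-i}v)\to0$.
This is impossible, as the plane shares a line with the plane on which $F$ is positive.

Let $g(t)=F(1,t,0)$.
The inequalities for $A_\pm$ give
\[
g(t)>-\big((1\pm t)/\gamma_\pm\big)^D\ge-\big((1\pm t)/\theta\big)^D.
\]
Those for $A_j$ show that the closed set $\{g\le0\}$, which contains $0$, is invariant under the $\phi_j$.
For every $i$, each point of $J$ is within $r^i$ of the image of $0$ under a composition of $i$ such maps.
So $g\le0$ on $J$, and
\[
|g(t)|\le\Big(\frac{1-|t|}\theta\Big)^D\le\Big(\frac{1-t^2}\theta\Big)^D\qquad(t\in J).
\]
Write $(g(t)+g(-t))/2=h(1-t^2)$, where $h$ is a polynomial of degree at most $D/2$.
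Then $h(1)=-1$, and $|h|\le(4\eta/\theta)^D$ on $[2\eta,4\eta]$.
By Chebyshev's inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2\xi)^k$ at any $\xi\ge1$.
After rescaling the interval, this gives
\[
1=|h(1)|\le(2/\eta)^{D/2}(4\eta/\theta)^D=2^{-D/2},
\]
a contradiction.
\end{proof}

\section{CONCLUSIONS}

We have determined how far algebraic liftings can improve the quadratic test of \cite{BFJ}.
Within the class of Definition~\ref{def-lift}, nothing is gained beyond the second degree, and the degree $d$ can raise the number of cones from one to the order of $d^{p(n-p)}$.

In stability analysis, raising the degree and enlarging the automaton both lead to exact tests \cite{PEDJ}, and the lower bounds of \cite{AJ} only show that the required degree can be large.
For dominance, enlarging the automaton remains effective \cite{BJ19}, \cite{BJ21}, while a fixed system can defeat all degrees at once.
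When $\Test_0$, $\Test_1$ and $\Test_2$ all fail on an automaton, no other $p$-lifting is worth trying on it.

Two restrictions should be kept in mind.
Definition~\ref{def-lift} excludes liftings that are correct only on part of the matrices, such as $\Phi_d$ with an intermediate index $k$ for invertible $2\times2$ matrices.
Theorem~\ref{thm-poly} concerns one polynomial cone with constant rates, and does not address several polynomial cones or rates that depend on the state $x$.

\begin{thebibliography}{99}

\bibitem{PJ} P.~A. Parrilo and A.~Jadbabaie, ``Approximation of the joint spectral radius using sum of squares,'' \emph{Linear Algebra Appl.}, vol.~428, 2008.

\bibitem{PEDJ} M.~Philippe, R.~Essick, G.~E. Dullerud, and R.~M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' \emph{Automatica}, vol.~72, 2016. arXiv:1503.06984.

\bibitem{AJ} A.~A. Ahmadi and R.~M. Jungers, ``Lower bounds on complexity of Lyapunov functions for switched linear systems,'' \emph{Nonlinear Anal. Hybrid Syst.}, vol.~21, 2016. arXiv:1504.03761.

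\bibitem{FS} F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.

\bibitem{FJS} F.~Forni, R.~M. Jungers, and R.~Sepulchre, ``Path-complete positivity of switching systems,'' in \emph{IFAC World Congress}, 2017. arXiv:1611.02603.

\bibitem{BFJ} G.~O. Berger, F.~Forni, and R.~M. Jungers, ``Path-complete $p$-dominant switching linear systems,'' in \emph{IEEE Conf. Decision and Control}, 2018. arXiv:1808.09757.

\bibitem{BJ19} G.~O. Berger and R.~M. Jungers, ``A converse Lyapunov theorem for $p$-dominant switched linear systems,'' in \emph{European Control Conf.}, 2019, pp.~1263--1268.

\bibitem{BJ21} G.~O. Berger and R.~M. Jungers, ``$p$-dominant switched linear systems,'' \emph{Automatica}, vol.~132, 109801, 2021.

\bibitem{BG} J.~Bochi and N.~Gourmelon, ``Some characterizations of domination,'' \emph{Math. Z.}, vol.~263, 2009.

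\bibitem{Green} J.~A. Green, \emph{Polynomial Representations of $GL_n$}. Springer, 1980.

\bibitem{Fulton} W.~Fulton, \emph{Young Tableaux}. Cambridge University Press, 1997.

\bibitem{Van} J.~S. Vandergraft, ``Spectral properties of matrices which have invariant cones,'' \emph{SIAM J. Appl. Math.}, vol.~16, 1968.

\bibitem{MP} N.~Monod and P.~Py, ``Self-representations of the M\"obius group,'' \emph{Ann. H. Lebesgue}, vol.~2, 2019. arXiv:1805.12479.

\bibitem{Monod} N.~Monod, ``Notes on functions of hyperbolic type,'' \emph{Bull. Belg. Math. Soc. Simon Stevin}, vol.~27, 2020.

\bibitem{DE} A.~Douady and C.~J. Earle, ``Conformally natural extension of homeomorphisms of the circle,'' \emph{Acta Math.}, vol.~157, 1986.

\bibitem{Hor} L.~H\"ormander, ``Oscillatory integrals and multipliers on $FL^p$,'' \emph{Ark. Mat.}, vol.~11, 1973.

\bibitem{IT} K.~G. Ivanov and V.~Totik, ``Fast decreasing polynomials,'' \emph{Constr. Approx.}, vol.~6, 1990.

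\end{thebibliography}

\end{document}
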